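**Polynomial Time Inductive Inference of Unions of Minor-Free Graph Languages with Repeated Variables from Positive Data**

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A term graph is a two-terminal network some of whose edges are variables. Its language is obtained by substituting networks for the variables. Takami, Suzuki, Uchida and Shoudai proved that, over an infinite alphabet, the language of one two-terminal series parallel (TTSP) term graph without repeated variables is polynomial time inductively inferable from positive data. We extend this theorem in three directions at once. A fixed number of variable labels may be repeated, the networks may range over any proper minor-closed class, and the target may be a union of a fixed number of languages. A repeated label may occur arbitrarily often, except that a label occurring only as a branch of parallel compositions may occur at most twice. For planar networks, and for each treewidth bound of at least three, the result holds over every alphabet. Unless P = NP, the theorem fails if one such label may occur three times, if the number of repeated labels is unbounded, if no minor is excluded, or for unions of two TTSP graph languages over a finite alphabet.

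**key words:** *inductive inference, computational learning theory, graph languages, repeated variables, excluded minors*

## 1. Introduction

We study how far polynomial time inference from positive data extends for languages of graph patterns. The patterns are two-terminal versions of the term graphs of Uchida et al. [19], in which some edges are variables that can be replaced by graphs.

Takami et al. [18] showed that the class $\mathcal{L}_{\mathcal{TTSP}}$ of TTSP graph languages is polynomial time inductively inferable from positive data, in the sense of Angluin [1] and Shinohara [15]. Their proof assumes an infinite alphabet of edge labels [18, Sect. 5]. The theorem has three further restrictions. The pattern is *linear*, that is, no variable label is repeated, so it cannot require two parts of a network to be equal. The graphs are series parallel. The target is given by a single pattern. Other graph classes and unions are left as open problems in [18].

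We relax all three restrictions and keep the learning criterion. Firstly, we give a polynomial time matching algorithm for minor-free term graphs with a bounded number of repeated labels. The difficult labels are those that occur only as branches of parallel compositions, because they have exponentially many possible values. We handle two occurrences of such a label by nonbipartite matching. Secondly, we solve the minimal language problem for unions of $k$ of these patterns. The usual refinement steps lead out of our class of patterns, so our search may discard equalities and enlarge the current language. We prove that it still stops in polynomial time at a minimal language. Finally, we prove four lower bounds that delimit the theorem.

Polynomial time inference from positive data is also known for single patterns over outerplanar graphs [24], ordered graphs [9] and cographs [17]. Matching for patterns of bounded treewidth is studied in [23]. With the help of queries, one can learn unions of linear graph patterns [13] and certain graph grammars of bounded degree [16]. For strings, Fernau et al. [6] relate the minimal language problem for one pattern with repeated variables to the membership problem.

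Our proofs use several earlier ideas. The search for a minimal union builds on the minimal multiple generalizations of Arimura et al. [2]. Bipartite matching for linear associative-commutative terms is due to Benanav et al. [3], and hardness of term matching with many twice-occurring variables to Verma and Ramakrishnan [20]. We also need graph isomorphism restricted by lists. Klavík et al. [11] solved it for bounded genus and bounded treewidth. They left excluded minors open and suggested Grohe's decompositions as an approach. We derive that case from the ordered decompositions of [8].

Section 2 fixes notation, and Sect. 3 states the results. Sections 4 and 5 give the two algorithms, and Sect. 6 proves the lower bounds. Section 7 lists remaining questions.

## 2. Preliminaries

Let $\Lambda$ be a nonempty alphabet of *letters*, either finite or countably infinite. Fix a letter $a\in\Lambda$. Let $\mathcal X$ be an infinite set of *variable labels*, disjoint from $\Lambda$. A *network* is a finite acyclic directed multigraph with at least one edge, exactly one source and exactly one sink.

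**Definition 1:** A *term graph* is a network whose edges have labels in $\Lambda\cup\mathcal X$. An edge with a label $x\in\mathcal X$ is a *variable*, or an *occurrence* of $x$. A variable label is *repeated* if it occurs at least twice. A term graph is *ground* if it has no variable, and *linear* if it has no repeated label.

A *substitution* $\theta$ assigns a term graph $x\theta$ to each variable label $x$. The term graph $h\theta$ is obtained by replacing each occurrence of $x$ in $h$ by a copy of $x\theta$, whose source and sink are identified with the tail and the tip of that edge.

We identify isomorphic labeled graphs. We write $g\preceq h$, and say that $h$ *covers* $g$, if $g=h\theta$ for some $\theta$. This relation is transitive. We write $g\equiv h$ if $g$ and $h$ differ by an injective renaming of variable labels. The number of edges of $g$, including variables, is $|g|$. The symbol $\diamond$ always denotes a variable whose label occurs nowhere else. As in [18], $g*h$ and $g//h$ are the series and parallel compositions.

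Let $\hat g$ be the simple undirected graph underlying $g$ after an edge from the source to the sink is added. Throughout, $\mathcal M$ is a minor-closed class of graphs containing $K_2$. It is *proper* if it omits some graph. Let $\mathcal{TG}_{\mathcal M}$ be the set of term graphs $g$ with $\hat g\in\mathcal M$. This set is decidable in polynomial time [14]. If $g\preceq h$, then $|h|\le|g|$ and $\hat h$ is a minor of $\hat g$. Hence $g\in\mathcal{TG}_{\mathcal M}$ implies $h\in\mathcal{TG}_{\mathcal M}$. When $\mathcal M$ is the class of $K_4$-minor-free graphs, $\mathcal{TG}_{\mathcal M}$ consists of the TTSP term graphs, linear or not [4].

**Definition 2:** The *language* $L(h)$ is the set of ground $G\in\mathcal{TG}_{\mathcal M}$ with $G\preceq h$. For a set $P$ of term graphs, $L(P)=\bigcup_{p\in P}L(p)$. For $\mathcal P\subseteq\mathcal{TG}_{\mathcal M}$, let
$$\mathcal L^k(\mathcal P)=\{L(P)\mid P\subseteq\mathcal P,\ 1\le|P|\le k\}.$$

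A network is *prime* if adding an edge from its source to its sink and ignoring directions gives a 3-connected graph with at least four vertices and no multiple edges. We use the classical decomposition theorem of Trakhtenbrot and Tutte (see [21]), together with the algorithm of [10].

**Fact 1:** A term graph with at least two edges has exactly one of the following forms.

1. *Series:* $g_1*\cdots*g_m$, where $m\ge2$ and no $g_i$ is series.
2. *Parallel:* $g_1//\cdots//g_m$, where $m\ge2$ and no $g_i$ is parallel.
3. A prime network, called the *core*, whose edges are replaced by term graphs $g_1,\dots,g_m$.

The decomposition is unique, up to the order of the $g_i$ in case 2 and isomorphism of the core in case 3. It is computable in polynomial time.

The theorem is usually stated for undirected two-pole networks. It applies here because every edge lies on a path from the source to the sink. Each component is acyclic and has no source or sink apart from its two poles, so it is again a network.

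Applying Fact 1 recursively gives the *decomposition tree* $T(g)$, whose leaves are the edges of $g$. The root has depth 0, and $g[v]$ is the term graph represented by a node $v$. The *atoms* are the letters, $\diamond*\diamond$, $\diamond//\diamond$, and the prime networks with every edge labeled $\diamond$. Each node that is not a variable has an atom as its *head*: its letter, its type of composition, or its core.

**Definition 3:** A *match* of $h$ into $g$ maps each nonvariable node $u$ of $T(h)$ to a node $\mu(u)$ of $T(g)$ with the same head, the root going to the root. It also distributes all children of $\mu(u)$ among the children of $u$, subject to these rules.

- A nonvariable child $c$ receives only $\mu(c)$. A variable child receives at least one node.
- At a series node, the children receive consecutive intervals, in order.
- At a node with a prime head, the distribution is the bijection given by an isomorphism of the cores.

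The *value* of a variable is the composition of what it receives. If $h$ is a single variable, the match is empty and the value is $g$.

A match is injective and preserves depth, and $u$ has at most as many children as $\mu(u)$.

**Lemma 1:** We have $g\preceq h$ if and only if there is a match of $h$ into $g$ in which variables with equal labels have equal values.

*Proof.* By uniqueness in Fact 1, $T(h\theta)$ is obtained by grafting $T(x\theta)$ at each occurrence of $x$. The grafted root is merged with its parent when both are series or both are parallel. This gives a match with values $x\theta$. Conversely, the values of a match as in the statement define a substitution $\theta$, and induction from the leaves gives $h[u]\theta=g[\mu(u)]$. □

**Definition 4:** A variable label is *loose* in $g$ if all its occurrences are children of parallel nodes of $T(g)$. Let $\mathcal{TG}_{\mathcal M,r}$ be the set of $g\in\mathcal{TG}_{\mathcal M}$ that have at most $r$ repeated labels and in which every loose label occurs at most twice.

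For example, $x$ is loose in $(x//a)*(x//\diamond)$, but not in $x*(x//a)*(x//\diamond)$. Both term graphs are allowed when $r=1$. The number of labels that occur once is never restricted.

## 3. Main Results

An *inference machine* for $\mathcal L^k(\mathcal P)$ reads an enumeration of a target language from this class, possibly with repetitions. After each example it outputs a set of at most $k$ members of $\mathcal P$. Following [1], [2], [15], the class is *polynomial time inductively inferable from positive data* if some machine satisfies the following on every such enumeration.

- Its hypotheses converge to a set whose language is the target.
- It is *consistent*: each hypothesis covers all examples read so far.
- It is *conservative*: it keeps a hypothesis that covers the new example.
- Each update takes time polynomial in the total size of the examples read so far.

As in [18], our machine rests on two problems.

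**Membership Problem for $\mathcal P$.**
*Instance:* A term graph $h\in\mathcal P$ and a ground $G\in\mathcal{TG}_{\mathcal M}$.
*Question:* Is $G\in L(h)$?

**MINL Problem for $\mathcal L^k(\mathcal P)$.**
*Instance:* A nonempty finite set $S$ of ground members of $\mathcal{TG}_{\mathcal M}$.
*Task:* Find $P\subseteq\mathcal P$ with $|P|\le k$ such that $L(P)$ is minimal among the languages in $\mathcal L^k(\mathcal P)$ containing $S$. Such a set $P$ is *minimally generalized* for $S$.

A letter or a prime atom is *free* if putting it in place of any edge of any member of $\mathcal{TG}_{\mathcal M}$ gives a member of $\mathcal{TG}_{\mathcal M}$. Every letter is free.

**Theorem 1:** Fix a proper minor-closed class $\mathcal M$ and integers $k\ge1$ and $r\ge0$. Suppose that $\Lambda$ is infinite or, more generally, that there are infinitely many free atoms. Then $\mathcal L^k(\mathcal{TG}_{\mathcal M,r})$ is polynomial time inductively inferable from positive data.

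The theorem proved in [18] is the case in which $k=1$, $r=0$, $\Lambda$ is infinite and $\mathcal M$ is the class of $K_4$-minor-free graphs. The degree of our polynomial depends on $\mathcal M$, $k$ and $r$.

**Corollary 1:** The conclusion of Theorem 1 holds over every alphabet, even with one letter, when $\mathcal M$ consists of the planar graphs, the graphs embeddable in a fixed surface, the graphs of treewidth at most $w$ with $w\ge3$, or the $K_\ell$-minor-free graphs with $\ell\ge5$.

*Proof.* For $m\ge3$, take the path $v_1\to\cdots\to v_m$, the edge $v_1\to v_m$, and the edges $s\to v_i$ for $i<m$. Adding $s\to v_m$ gives a wheel, so this network is prime. Wheels are planar and have treewidth 3. Gluing a wheel along an edge preserves each listed class: on a surface, draw it in a disc beside the edge, and for the other classes use closure under clique-sums. Hence all these primes are free. □

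**Theorem 2:** Unless P = NP, $\mathcal L^k(\mathcal P)$ is not polynomial time inductively inferable from positive data in any of the following cases.

(a) $\Lambda$ is infinite, $k\ge1$, and $\mathcal P$ consists of the TTSP term graphs with at most one repeated label, which occurs at most three times.

(b) $\Lambda$ is infinite, $k\ge1$, and $\mathcal P$ consists of the TTSP term graphs in which every variable label occurs at most twice.

(c) $\Lambda$ is infinite, $k\ge1$, $\mathcal M$ is the class of all graphs, and $\mathcal P$ consists of all linear term graphs.

(d) $\Lambda$ is any finite alphabet, $k\ge2$, and $\mathcal P$ consists of the linear TTSP term graphs.

The next lemma is the only place where the proof of Theorem 1 uses free atoms.

**Lemma 2:** Suppose that there are infinitely many free atoms. Every $q\in\mathcal{TG}_{\mathcal M}$ has a set $S_q\subseteq L(q)$ of at most $k+1$ graphs with the following property. If $|P|\le k$ and $S_q\subseteq L(P)$, then $q\preceq p$ for some $p\in P$.

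*Proof.* Let $x_1,\dots,x_m$ be the variable labels of $q$. Choose distinct free atoms $A_{ij}$, for $0\le i\le k$ and $1\le j\le m$, that differ from $a$ and from all heads in $T(q)$. Obtain $G_i$ from $q$ by substituting $A_{ij}$ for $x_j$ and then labeling all remaining variables $a$. By freeness, $S_q=\{G_0,\dots,G_k\}$ is contained in $L(q)$.

Some $p\in P$ covers $G_i$ and $G_{i'}$ for two indices $i\ne i'$. Every head in $T(p)$ occurs in $T(G_{i'})$, so none of $A_{i1},\dots,A_{im}$ is a head in $T(p)$.

For a ground $G$, obtain $\kappa(G)$ as follows. Take the highest nodes whose heads are among $A_{i1},\dots,A_{im}$, and replace each one with head $A_{ij}$ by a variable labeled $x_j$. By Fact 1, $\kappa$ commutes with series composition, parallel composition, and composition through any other core. It also fixes all other letters. Hence $\kappa(G_i)=q$. Writing $G_i=p\theta$, we likewise get $\kappa(G_i)=p\theta'$, where $x\theta'=\kappa(x\theta)$. Thus $q\preceq p$. □

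*Proof of Theorem 1.* Theorems 3 and 4 below solve the membership and MINL problems in polynomial time. The machine keeps its hypothesis when it covers the new example. Otherwise, and at the first example, it computes a minimally generalized set for the examples read so far. This machine is consistent and conservative, and it has polynomial update time.

Let the target be $L(Q)$. Once the at most $k(k+1)$ graphs in $\bigcup_{q\in Q}S_q$ have appeared, the current hypothesis $P$ satisfies $L(Q)\subseteq L(P)$ by Lemma 2. Since $P$ is minimally generalized for a subset of $L(Q)$, equality holds. The hypothesis never changes again. □

## 4. An Efficient Matching Algorithm for Minor-Free Term Graphs

In this section $\mathcal M$ is proper. Fix $\ell\ge4$ with $K_\ell\notin\mathcal M$. We treat prime cores first, then linear term graphs, and then repeated labels.

### 4.1 Isomorphism Restricted by Lists

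Grohe's Definable Structure Theorem [8] says that graphs excluding a fixed minor have ordered treelike decompositions definable in inflationary fixed-point logic. Such definitions can be evaluated in polynomial time and are invariant under isomorphism. We use the theorem in the following form.

**Fact 2:** For a connected $K_\ell$-minor-free graph $H$, one can compute in polynomial time an acyclic digraph $D$ and, for each node $t$ of $D$, disjoint sets $\sigma(t),\alpha(t)\subseteq V(H)$ and a linear order on $\beta(t)$. Here
$$\gamma(t)=\sigma(t)\cup\alpha(t),\qquad \beta(t)=\gamma(t)\setminus\bigcup_{u\text{ a child of }t}\alpha(u).$$
These data have the following properties.

1. Every neighbor of a vertex in $\alpha(t)$ lies in $\gamma(t)$.
2. If $u$ is a child of $t$, then $\alpha(u)\subseteq\alpha(t)$ and $\gamma(u)\subseteq\gamma(t)$.
3. Two children $u,u'$ of a node are either *equivalent*, meaning that $\sigma(u)=\sigma(u')$ and $\alpha(u)=\alpha(u')$, or satisfy $\gamma(u)\cap\gamma(u')=\sigma(u)\cap\sigma(u')$.
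4. Some node $t$ has $\alpha(t)=V(H)$.
5. Every isomorphism $H\to H'$ induces an isomorphism of the associated digraphs that carries these sets and orders to the corresponding ones.

**Lemma 3:** Let $H$ and $H'$ be connected $K_\ell$-minor-free graphs, and let each vertex of $H$ have a list of allowed images in $H'$. One can decide in polynomial time whether some isomorphism $H\to H'$ respects the lists.

*Proof.* Compute both decompositions. Properties 1–3 give the following for each node $t$.

(i) The set $\beta(t)$ contains $\sigma(t)$, and it contains $\sigma(u)$ for every child $u$.

(ii) The set $\gamma(t)$ is the disjoint union of $\beta(t)$ and the sets $\alpha(u)$, one for each equivalence class of children.

(iii) Every edge within $\gamma(t)$ lies within $\beta(t)$ or within $\gamma(u)$ for some child $u$.

Let $t$ and $t'$ be nodes of the two decompositions with $|\beta(t)|=|\beta(t')|$. Let $\pi_{tt'}:\beta(t)\to\beta(t')$ be the order-preserving bijection. Call $(t,t')$ *good* if both of the following hold.

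- The map $\pi_{tt'}$ is a list-respecting isomorphism of the induced subgraphs, and it maps $\sigma(t)$ onto $\sigma(t')$.
- The classes of children of $t$ and of $t'$ can be paired bijectively so that each pair has representatives $u,u'$ for which $(u,u')$ is good and $\pi_{uu'}$ agrees with $\pi_{tt'}$ on $\sigma(u)$.

All good pairs can be computed from the leaves upward, with one bipartite matching test per pair.

If $(t,t')$ is good, then $\pi_{tt'}$ extends to a list-respecting isomorphism between the subgraphs induced by $\gamma(t)$ and $\gamma(t')$. Indeed, by induction the paired children have such extensions. Each agrees with $\pi_{tt'}$ on $\sigma(u)$ and maps $\alpha(u)$ onto $\alpha(u')$. By (i) and (ii), they combine with $\pi_{tt'}$ into a bijection. By (iii), this bijection and its inverse preserve edges.

Conversely, suppose that a list-respecting isomorphism exists. By property 5, it sends each node $t$ to a node $t'$ and restricts to $\pi_{tt'}$ on $\beta(t)$. By induction all these pairs are good. By property 4, the answer is therefore positive exactly when some good pair has $\gamma(t)=V(H)$ and $\gamma(t')=V(H')$. □

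### 4.2 Linear Term Graphs

Let $u$ and $v$ be inner nodes of two decomposition trees whose cores are $K_\ell$-minor-free. Suppose that each nonvariable child of $u$ has a list of allowed children of $v$. The *local test* asks whether $u$ and $v$ have the same head and some distribution as in Definition 3 respects the lists.

**Lemma 4:** The local test can be decided in polynomial time.

*Proof.* For series nodes, use dynamic programming over prefixes of the two sequences of children.

For parallel nodes, allow a variable child to take any child of $v$, and look for a bipartite matching that covers the children of $u$. If $u$ has no variable child, the matching must be perfect. Otherwise a variable child receives the surplus.

For two prime cores, replace each edge $e$ from $y$ to $z$ by an undirected path $y,e^-,e^+,z$. Subdivision creates no $K_\ell$ minor, since $\ell\ge4$. Allow old vertices to go to old vertices. Allow $e^-$ to go to $f^-$, and $e^+$ to $f^+$, when the child at $e$ is a variable or has the child at $f$ on its list. The list-respecting isomorphisms correspond exactly to the required isomorphisms of the cores, so Lemma 3 applies. □

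For a linear $h$, we can now compute from the leaves upward the table of all pairs $(u,v)$ with $G[v]\preceq h[u]$. Entries for leaves $u$ are immediate. Every other entry takes one local test, whose lists come from earlier entries. Lemma 1 gives correctness. The same procedure tests isomorphism of ground term graphs. For TTSP term graphs, tracing back through the table also produces a match.

### 4.3 Repeated Variables

**Theorem 3:** The membership problem for $\mathcal{TG}_{\mathcal M,r}$ is solvable in polynomial time.

*Proof.* We search for a match of $h$ into $G$ as in Lemma 1. Below, to guess means to try all possibilities.

*Step 1.* A repeated label that is not loose has an occurrence whose parent is series or has a prime head. Its value is therefore some $G[v]$ or the series composition of consecutive children of a node. There are $O(|G|^2)$ candidates. Guess the values of all such labels and substitute them in $h$. All cores remain $K_\ell$-minor-free.

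Every remaining repeated label has exactly two occurrences, both children of parallel nodes. If there is no such label, use Sect. 4.2.

*Step 2.* Call the parents of these occurrences *special*. There are at most $2r$ special nodes. Let $U$ consist of the special nodes and their ancestors. Guess the images of the special nodes. These determine $\mu$ on $U$, because a match preserves the parent relation. Discard the guess unless $\mu$ is well defined and injective, preserves heads, and sends the root to the root.

A child of a node in $U$ is *ordinary* if it is neither in $U$ nor an occurrence of a repeated label. No repeated label occurs at or below an ordinary child $c$. Hence Sect. 4.2 computes all $v$ with $G[v]\preceq h[c]$, and choices made below $c$ affect nothing else.

At each nonspecial $u\in U$, run the local test for $u$ and $\mu(u)$. Use the computed lists for ordinary children and the list $\{\mu(c)\}$ for a child $c\in U$. Discard the guess if a test fails.

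*Step 3.* It remains to find the distributions at the special nodes. The *items* of a special node $u$ are the children of $\mu(u)$ that are not in $\mu(U)$. Suppose that the occurrences of $x$ have parents $u$ and $u'$, possibly equal. An *$x$-pair* consists of two distinct items, one of $u$ and one of $u'$, that represent isomorphic graphs. By Fact 1, the two occurrences have equal values exactly when the items they receive can be paired off into $x$-pairs.

Values must be nonempty. So guess one $x$-pair for each repeated label $x$, with these pairs disjoint, and set their items aside. Form a graph $B$ whose vertices are the remaining items and the ordinary children of special nodes. It has two kinds of edges.

- An ordinary child $c$ of $u$ is joined to an item $v$ of $u$ if $G[v]\preceq h[c]$.
- Two items are joined if they form an $x$-pair for some $x$.

A vertex of $B$ is *required* if it is an ordinary child, or if it is an item of a special node that has no ordinary variable child.

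We claim that suitable distributions extending the guess exist if and only if $B$ has a matching that covers all required vertices. Given distributions, take the remaining $x$-pairs and one received item for each ordinary child. The only unmatched items are surplus items of ordinary variables, and these are not required. Conversely, given a matching, give each ordinary child its partner. Split each matched or guessed $x$-pair between the two occurrences of $x$. Give each unmatched item to an ordinary variable child of its special node.

The existence of such a matching is decided by maximum weight matching [5], where the weight of an edge is its number of required ends. There are $|G|^{O(r)}$ guesses in all, and each is checked in polynomial time. □

## 5. An Algorithm for Finding a Minimally Generalized Set of Term Graphs

Assume the hypotheses of Theorem 1, and write $\mathcal P=\mathcal{TG}_{\mathcal M,r}$. Let $S$ be the input and $N=\max_{G\in S}|G|$.

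The refinement operators of [2], [18] do not preserve $\mathcal P$. Replacing a repeated label by $x*x'$ may exceed the bound $r$, and replacing it by $x//x'$ may create loose labels with many occurrences. We therefore forget all equalities whenever we refine the shape of a term graph.

Let $\mathrm{lin}(p)$ be $p$ with every variable replaced by $\diamond$. A *successor* of $p$ is a member of $\mathcal P$ that covers some graph in $S$ and is obtained in one of two ways.

- **Extend:** Replace one variable of $\mathrm{lin}(p)$ by an atom that is a head in $T(G)$ for some $G\in S$.
- **Merge:** Identify two variable labels of $p$.

The *rank* of $p$ is the following pair, ordered lexicographically:
$$\bigl(\,|p|+\text{number of letter edges},\ \ \text{number of variables}-\text{number of variable labels}\,\bigr).$$
Extend increases the first coordinate. Merge preserves the first and increases the second. Term graphs that cover a member of $S$ have at most $2N^2$ different ranks.

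**Lemma 5:** Let $p,q\in\mathcal P$ satisfy $q\preceq p$ and $q\not\equiv p$, and suppose that $q$ covers a member of $S$. Then $q\preceq p'$ for some successor $p'$ of $p$.

*Proof.* Write $q=p\theta$. Suppose first that $x\theta$ is not a single variable for some label $x$ of $p$. Obtain $p'$ from $\mathrm{lin}(p)$ by replacing one former occurrence of $x$ by the head $A$ of the root of $T(x\theta)$. Then $p'$ is linear and covers $q$, so $p'\in\mathcal P$. It covers some $G\in S$, and hence $A$ is a head in $T(G)$. Thus $p'$ is a successor.

Otherwise $\theta$ is a noninjective renaming, and $T(p)$ and $T(q)$ differ only in variable labels. A *group* is a preimage of a label under $\theta$ that has at least two elements. Choose a group that contains a repeated label of $p$ if there is one, and any group otherwise. In this group choose a label $x$, not loose if possible. Then choose $x'\ne x$ in the group, repeated if possible. Merging $x$ and $x'$ gives $p'$ with $q\preceq p'$. We check that $p'\in\mathcal P$.

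If the merged label is loose, then $x$ is loose, and so the whole group is loose. The image of the group is then loose in $q$ and occurs at most twice. Hence the merged label occurs at most twice.

The merge increases the number of repeated labels only if neither $x$ nor $x'$ is repeated. By our choices, no group then contains a repeated label. So $q$ has more repeated labels than $p$, and $p'$ has at most $r$. □

**Algorithm** MINL-Union$(S)$;
**begin**
  $P:=\{\diamond\}$;
  **while** there are $p\in P$ and a possibly empty set $R$ of successors of $p$
    with $|R|\le k-|P|+1$ and $S\subseteq L((P\setminus\{p\})\cup R)$
  **do** $P:=(P\setminus\{p\})\cup R$;
  **output** $P$
**end.**

**Theorem 4:** MINL-Union solves the MINL problem for $\mathcal L^k(\mathcal P)$ in polynomial time.

*Proof.* Throughout the run, $|P|\le k$ and $S\subseteq L(P)$. List the ranks of the members of $P$ in nondecreasing order, and pad the list with $\infty$ to length $k$. An iteration removes one rank and inserts only larger ranks, so the list increases lexicographically. There are thus at most $(2N^2+1)^k$ iterations. Each term graph has polynomially many candidates for successors, and $|R|\le k$. By Theorem 3, each iteration takes polynomial time.

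Let $P$ be the output. Call $G\in S$ *private* to $p\in P$ if $p$ is the only member of $P$ that covers it. Every $p\in P$ has a private graph, since otherwise the loop could continue with $R=\emptyset$.

Suppose that $Q\subseteq\mathcal P$, $|Q|\le k$ and $S\subseteq L(Q)\subseteq L(P)$. By Lemma 2, each member of $Q$ is covered by a member of $P$. For $p\in P$, let $Q_p$ be the set of members of $Q$ that cover a graph private to $p$. A member of $Q_p$ cannot be covered by any other member of $P$, so it is covered by $p$. The sets $Q_p$ are therefore disjoint. They are also nonempty, which gives $|Q_p|\le k-|P|+1$.

Suppose that no $q\in Q_p$ satisfies $q\equiv p$. For each $q\in Q_p$, Lemma 5 gives a successor of $p$ that covers $q$. These successors cover every graph private to $p$, so the loop could continue. This is a contradiction. Hence every $p\in P$ occurs in $Q$ up to renaming, and $L(Q)=L(P)$. □

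## 6. Limits of Polynomial Time Inference

We now prove Theorem 2. Each class $\mathcal P$ in that theorem contains $\diamond$, so every finite sequence of examples begins an enumeration of some target.

**Lemma 6:** Each hypothesis of a consistent and conservative machine that infers $\mathcal L^k(\mathcal P)$ is minimally generalized for the set $S$ of examples read so far.

*Proof.* Let $P$ be the hypothesis, and suppose that $S\subseteq L'\subsetneq L(P)$ with $L'\in\mathcal L^k(\mathcal P)$. Continue the input as an enumeration of $L'$. The machine keeps $P$ forever and so fails to infer $L'$. □

### 6.1 Infinite Alphabets

*Proof of Theorem 2 (a)–(c).* A polynomial time inference machine solves the membership problem as follows. Given $h$ and $G$, present the set $S_h$ of Lemma 2, built with new letters. By Lemmas 2 and 6, the resulting hypothesis has language $L(h)$. Now present $G$. The hypothesis changes exactly when $G\notin L(h)$. It therefore suffices to prove that membership is NP-hard. We reduce from three NP-complete problems [7], using distinct letters $a,a_1,a_2,\dots$.

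(a) We use 3-Dimensional Matching. Let $J\subseteq\{1,\dots,n\}^3$, and let $d_{ji}$ be the number of triples whose $j$th coordinate is $i$. We may assume that $|J|>n$ and that all $d_{ji}\ge1$. Let $D$ be the parallel composition of the paths $a_{i_1}*a_{i_2}*a_{i_3}$ over $(i_1,i_2,i_3)\in J$.

Let $e_{ji}$ be the path of three edges with $a_i$ in position $j$ and $\diamond$ elsewhere. Let $h_j$ be the parallel composition of a variable labeled $x$ with $d_{ji}-1$ copies of $e_{ji}$ for each $i$. In matches of $h_j$ into $D$, the possible values of $x$ are exactly the sets of triples in which every $i$ appears once in coordinate $j$. Hence $D*D*D\preceq h_1*h_2*h_3$ if and only if $J$ contains a perfect matching.

(b) We use Directed Hamiltonian Cycle on $n$ vertices. Replace each vertex $v$ by an arc $v^-\to v^+$ and each arc $u\to v$ by $u^+\to v^-$. Number the new vertices. Let $G$ be the parallel composition of $a$ and the paths $a_i*a_j$ over all new arcs $i\to j$. Put
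$$h=(x_1*x_2)//(x_2*x_3)//\cdots//(x_{2n}*x_1)//\diamond.$$
Then $G\preceq h$ if and only if the new digraph has a closed walk with $2n$ distinct arcs. Such a walk uses every arc $v^-\to v^+$ exactly once, so these walks correspond to Hamiltonian cycles.

(c) We use Balanced Complete Bipartite Subgraph, with parts $\{u_i\}$ and $\{v_j\}$ and target size $m$. Take the network with all edges $s\to u_i$, $u_i\to v_j$ and $v_j\to t$. To obtain $G$, label the edges of the given bipartite graph $a$ and all other edges $a_1$. To obtain $h$, label the edges $u_i\to v_j$ with $i,j\le m$ by $a$ and all other edges $\diamond$. Since $|G|=|h|$, every variable must be replaced by one edge. Thus $G\preceq h$ if and only if the given graph contains $K_{m,m}$. □

### 6.2 Unions of TTSP Graph Languages over Finite Alphabets

In this subsection $\Lambda$ is finite, $k\ge2$, and all term graphs are linear and TTSP. Different copies of a term graph have disjoint variable labels. We write $a^j$ for a path of $j$ edges labeled $a$. We write $j\cdot g$ for the parallel composition of $j$ copies of $g$, omitted when $j=0$. A node is *used* by a match $\mu$ if it is in the image of $\mu$.

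**Lemma 7:** Fix a match $\mu$ of $h$ into $g$ and some nodes of $T(g)$, none an ancestor of another. At each chosen node $v$, replace $g[v]$ by an arbitrary term graph if $v$ is unused, and by a term graph covered by $h[u]$ if $v=\mu(u)$. Then $h$ covers the result.

*Proof.* An unused node lies within the value of one variable, and only that value changes. At $v=\mu(u)$, only the values of the variables of $h[u]$ change. These changes are independent because $h$ is linear. □

The next lemma takes the place of the new letters used in Lemma 2.

**Lemma 8:** Let $g$ be a term graph, let $y$ be a series term graph, and let $d\ge1$ and $t\ge2$. Assume the following about $T(g)$.

- No letter has depth $d$.
- Each node of depth $d-1$ has at most $t$ children.
- Each variable of depth $d$ has a parallel parent and exactly $t-1$ siblings, all covered by $y$.

Obtain $g_0$, $g_1$ and $g_2$ by replacing every variable of depth $d$ by $a$, $y$ and $y//y$, respectively. If $h$ covers two of $g_0,g_1,g_2$, then $h$ covers $g$.

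*Proof.* Suppose that $h$ covers $g_0$ and one of the others. Neither $g_1$ nor $g_2$ has a letter at depth $d$, so neither does $h$. The new letters of $g_0$ are therefore unused in a match, and Lemma 7 lets us replace them by variables.

Now suppose that $h$ covers $g_1$ and $g_2$. Because of $g_1$, each node of $T(h)$ at depth $d-1$ has at most $t$ children. Fix a match into $g_2$, and suppose that $u$ is mapped to one of the enlarged nodes, which have $t+1$ children. Then $u$ has a variable child, and hence at most $t-1$ nonvariable children.

A nonvariable child mapped to a new copy of $y$ covers each of the $t-1$ old siblings. So we can reassign the nonvariable children of $u$ to distinct old siblings. The original node of $g$ has $t$ children, so enough remain for the variable children of $u$. Thus $h[u]$ covers the original node. Lemma 7, applied to all enlarged nodes, gives $g\preceq h$. □

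*Proof of Theorem 2 (d).* By Lemma 6, it suffices to decide satisfiability with one call to a MINL algorithm. Let $\varphi$ be a CNF formula in variables $\xi_1,\dots,\xi_n$, where $n\ge2$. We assume that every clause is nonempty and has no complementary literals. We construct a sample that, for satisfiable $\varphi$, has a unique minimal language, and we read a satisfying assignment from any representation of that language.

*Encoding assignments.* Put
$$b=a//a,\qquad \Gamma=\{a^2,\ a^3,\ a*b,\ b*a\},\qquad c_0=a*\diamond,\qquad c_1=\diamond*a.$$
For a clause $D$, define $\nu_D\in\Gamma^n$ as follows. Its $i$th entry is $a*b$ if $\xi_i\in D$, is $b*a$ if $\neg\xi_i\in D$, and is $a^2$ otherwise. An assignment $\tau\in\{0,1\}^n$ falsifies $D$ exactly when $\nu_D\in L(c_{\tau_1})\times\cdots\times L(c_{\tau_n})$. Let $W$ consist of $(a^2,\dots,a^2)$, $(a^3,\dots,a^3)$ and all the tuples $\nu_D$.

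Let $f_1,\dots,f_s$ list the ground series graphs outside $\Gamma$ with at most three edges, together with the series term graphs that consist of exactly four variables. This list is finite and independent of $\varphi$. The union of the $L(f_j)$ is the set of ground series graphs outside $\Gamma$.

For series term graphs $w,w_1,\dots,w_n$, define
$$\omega=a^2//\diamond,\qquad y=\omega*\omega,\qquad K(w)=a^2//(a*(a//w)),$$
$$B_i(w)=(a^2//a^{i+1})*K(w),\qquad \Phi(w_1,\dots,w_n)=B_1(w_1)//\cdots//B_n(w_n).$$
Every $B_i(w)$ is covered by $y$. For series $w$ and $f$, we have $K(w)\preceq K(f)$ exactly when $w\preceq f$. The graph $\Phi(\bar w)$ determines the tuple $\bar w$.

Put $E_0=n\cdot y$, which covers every $\Phi(\bar w)$. For $1\le j\le s$, put
$$E_j=(\omega*K(f_j))\ //\ (n-2)\cdot y\ //\ \diamond.$$
Next consider each sequence $(w_1,\dots,w_i)$ over $\Gamma$, with $i\le n$, that is not a prefix of a member of $W$ although $(w_1,\dots,w_{i-1})$ is. For each such sequence, add
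$$B_1(w_1)//\cdots//B_i(w_i)\ //\ (n-i)\cdot y$$
to the list. This gives $E_1,\dots,E_m$ with $m\le s+4n|W|$. The first $s$ members detect an entry outside $\Gamma$, and the others detect a tuple in $\Gamma^n\setminus W$. So for every tuple $\bar w$ of ground series graphs,
$$\Phi(\bar w)\preceq E_j\text{ for some }j\ge1\iff\bar w\notin W.\tag{1}$$

*Expressing the alternatives by one term graph.* We use spare components to absorb the alternatives that are not chosen. Miklau and Suciu [12] use an idea of this kind for tree patterns.

For each $j\ge1$, choose a ground graph $H_j=\Phi(\bar w)$ of polynomial size covered by $E_j$. Put $F_0=\Phi(a^2,\dots,a^2)$ and $F_1=\Phi(a^3,\dots,a^3)$. Define
$$p=a^k*\bigl((F_1*E_0)//(E_0*E_1)//\cdots//(E_0*E_m)\bigr)*a^k,$$
$$C(X)=a^k*\bigl(X//(F_1*H_1)//\cdots//(F_1*H_m)\bigr)*a^k.$$
We call the series term graph $X$ the *main branch* of $C(X)$. Put
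$$G_0=C(F_0*F_0),\qquad G_1=C(F_0*F_1),\qquad G_2=C(F_1*H_1).$$
In all these graphs, the nodes $E_j$ and $\Phi(\bar w)$ have depth 3, the nodes $\omega$ and $K(w)$ have depth 5, and the argument $w$ of $K$ has depth 8.

*Claim 1.* We have $G_2\in L(p)$. If $\bar w\notin W$ is a tuple of ground series graphs, then $C(F_0*\Phi(\bar w))\in L(p)$. If $\bar w\in W$ and $F\ne F_1$ is a ground parallel graph, then $C(F*\Phi(\bar w))\notin L(p)$.

*Proof of Claim 1.* A match pairs the $m+1$ branches of $p$ bijectively with those of $C(X)$. The branch $F_1*H_j$ is covered both by $E_0*E_j$ and by $F_1*E_0$. So a match exists exactly when some branch of $p$ covers $X$. The three statements now follow from (1). (*End of Proof of Claim 1*)

*Claim 2.* One can compute in polynomial time a set $S'\subseteq L(p)$ such that $S'\subseteq L(h)\cup L(h')$ implies $L(p)\subseteq L(h)\cup L(h')$.

*Proof of Claim 2.* Let $Z=L(f_1)\times\cdots\times L(f_s)$. For $z\in Z$, obtain $p_z$ from $p$ by replacing the copy of $f_j$ in $E_j$ by $z_j$, for each $j\le s$. Then $L(p)=\bigcup_{z\in Z}L(p_z)$.

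The variables of $p_z$ have depth 4 or 6. Lemma 8 applies to $p_z$ with $d=4$, $t=n$ and our $y$. It applies to each of the three resulting term graphs with $d=6$, $t=2$ and $a^2$ in place of $y$. This produces nine ground graphs. If $h$ and $h'$ together cover them, then two rounds of the pigeonhole principle and Lemma 8 show that $h$ or $h'$ covers $p_z$.

We next show that a fixed finite set of tuples $z$ suffices, by a finite thickness argument in the spirit of [22]. Let $\mathcal R$ be the family of all sets
$$R(\varphi,h)=\{z\in Z\mid p_z\preceq h\},$$
where both the formula $\varphi$ and the term graph $h$ vary.

Each $z\in Z$ lies in only finitely many members of $\mathcal R$. To see this, put $e=\max(3,|z_1|,\dots,|z_s|)$. Every node of depth 8 in $p_z$ represents at most $e$ edges, whatever $\varphi$ is. If $z\in R(\varphi,h)$, the same bound holds for the nodes of depth 8 in $h$. Call two tuples in $Z$ *similar* if their corresponding entries are covered by the same term graphs with at most $e$ edges. Since $\Lambda$ is finite, there are finitely many similarity classes. By Lemma 7, $R(\varphi,h)$ is a union of these classes, which leaves finitely many possibilities.

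Now build a finite set $Z_0\subseteq Z$. Start with any $z^0\in Z$. For each $R\in\mathcal R$ with $z^0\in R\ne Z$, add a point $z^R\notin R$. For each $R'\in\mathcal R$ with $z^R\in R'$ and $R\cup R'\ne Z$, add a point outside $R\cup R'$. If the union of two members of $\mathcal R$ contains $Z_0$, then it equals $Z$.

The set $Z_0$ is independent of $\varphi$, so it is a constant of the reduction. Let $S'$ consist of the nine graphs for each $z\in Z_0$. (*End of Proof of Claim 2*)

*The sample.* Put
$$S=S'\cup\{G_0,G_1,G_2\}\cup\{a^i\mid1\le i\le k-2\},$$
$$L_*=L(p)\cup\{G_0,G_1\}\cup\{a^i\mid1\le i\le k-2\}.$$
Then $S\subseteq L_*$. For an assignment $\tau$, put $q_\tau=C(F_0*\Phi(c_{\tau_1},\dots,c_{\tau_n}))$. This term graph covers $G_0$ and $G_1$. By Claim 1, its instances outside $L_*$ are exactly the graphs $C(F_0*\Phi(\nu_D))$ for the clauses $D$ falsified by $\tau$. Hence
$$L(q_\tau)\subseteq L_*\iff\tau\text{ satisfies }\varphi.\tag{2}$$

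Suppose that $\varphi$ is satisfiable, and let $Q$ be minimally generalized for $S$. By (2), $L_*$ is a union of $k$ languages, namely those of $p$, a suitable $q_\tau$, and the $k-2$ paths.

A nonground term graph that covers $a^i$ with $i\le k-2$ is a path of at most $i$ edges, each labeled $a$ or $\diamond$. It covers every graph of the form $a^k*G*a^k$. If $Q$ contained such a term graph, then $L(Q)$ would contain $L_*$ and also $a^{2k+1}\notin L_*$, contrary to minimality. So $Q$ consists of the $k-2$ ground paths and at most two other members. Claim 2 gives $L_*\subseteq L(Q)$, and minimality gives $L(Q)=L_*$.

*Reading an assignment.* Let $h\in Q$ cover $G_i$, where $i\in\{0,1\}$, and fix a match. Consider the first child $F_0$ of the main branch. Suppose that it is unused, or that it is the image of a node of $T(h)$ with a variable below it. By Lemma 7, $h$ then covers $C(F*F_i)$ for arbitrarily large ground parallel graphs $F$. For large $F$, this graph is outside $L_*$ by Claim 1, a contradiction.

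Therefore $T(h)$ has a series node $v$ of depth 2 whose first child is the ground graph $F_0$. No node of depth 2 in $G_2$ begins with $F_0$, so $h$ does not cover $G_2$. It follows that one of the two remaining members of $Q$ covers $G_2$ and neither of $G_0,G_1$. The other, $h$, covers both $G_0$ and $G_1$. Matches $\mu_0$ and $\mu_1$ of $h$ into these two graphs both send $v$ to the main branch.

For $1\le i\le n$, let $o_i$ be the argument $a^2$ of $B_i$ in the second child of the main branch of $G_0$. Suppose that $o_i=\mu_0(v_i)$. Then $v_i$ is a series node of depth 8 below a child of $v$ other than the first. So $\mu_1(v_i)$ is a series node of depth 8 in the second child of the main branch of $G_1$, and it represents $a^3$. Thus $h[v_i]$ covers both $a^2$ and $a^3$, which forces it to be $c_0$, $c_1$ or $\diamond*\diamond$.

Set $\tau_i=1$ if $o_i$ is used and $h[v_i]\equiv c_1$, and set $\tau_i=0$ otherwise. Lemma 7 gives $q_\tau\preceq h$. Hence $L(q_\tau)\subseteq L_*$, and $\tau$ satisfies $\varphi$ by (2).

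To decide an arbitrary $\varphi$, compute $S$ and $Q$. By Sect. 4.2, find a member of $Q$ with a match $\mu_0$ into $G_0$. Read $\tau$ from $\mu_0$ by the rule above, and accept if and only if $\tau$ satisfies $\varphi$. With a polynomial time inference machine, this procedure takes polynomial time. □

## 7. Conclusion

The theorem of [18] extends from one linear TTSP term graph to bounded unions of minor-free term graphs with a bounded number of repeated labels. Assuming P ≠ NP, the limit of two occurrences for loose labels is exact, and neither the bound on repeated labels nor the excluded minor can be dropped. Under the same assumption, unions of $k\ge2$ linear TTSP graph languages are polynomial time inductively inferable from positive data exactly when the alphabet is infinite. This answers the question on unions in [18] for each fixed $k\ge2$.

Our lower bounds concern consistent and conservative machines whose hypotheses belong to the target class. We have not treated a single term graph when there are only finitely many free atoms. It also remains to determine which structural conditions permit an unbounded number of repeated labels.

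## References

[1] D. Angluin, "Finding patterns common to a set of strings," J. Comput. Syst. Sci., vol.21, pp.46–62, 1980.

[2] H. Arimura, T. Shinohara, and S. Otsuki, "Finding minimal generalizations for unions of pattern languages and its application to inductive inference from positive data," Proc. STACS 94, LNCS 775, pp.649–660, 1994.

[3] D. Benanav, D. Kapur, and P. Narendran, "Complexity of matching problems," J. Symbolic Comput., vol.3, pp.203–216, 1987.

[4] R.J. Duffin, "Topology of series-parallel networks," J. Math. Anal. Appl., vol.10, pp.303–318, 1965.

[5] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices," J. Res. Nat. Bur. Standards, vol.69B, pp.125–130, 1965.

[6] H. Fernau, F. Manea, R. Mercaş, and M.L. Schmid, "Revisiting Shinohara's algorithm for computing descriptive patterns," Theor. Comput. Sci., vol.733, pp.44–54, 2018.

[7] M.R. Garey and D.S. Johnson, Computers and Intractability, Freeman, 1979.

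[8] M. Grohe, Descriptive Complexity, Canonisation, and Definable Graph Structure Theory, Cambridge University Press, 2017.

[9] T. Hino, Y. Suzuki, T. Uchida, and T. Miyahara, "Ordered graph patterns which are polynomial time inductively inferable from positive data," Proc. 28th Annual Conference of JSAI, 3F3-5, 2014.

[10] J.E. Hopcroft and R.E. Tarjan, "Dividing a graph into triconnected components," SIAM J. Comput., vol.2, pp.135–158, 1973.

[11] P. Klavík, D. Knop, and P. Zeman, "Graph isomorphism restricted by lists," arXiv:1607.03918, 2016.

[12] G. Miklau and D. Suciu, "Containment and equivalence for a fragment of XPath," J. ACM, vol.51, pp.2–45, 2004.

[13] R. Okada, S. Matsumoto, T. Uchida, Y. Suzuki, and T. Shoudai, "Exact learning of finite unions of graph patterns from queries," Proc. ALT 2007, LNAI 4754, pp.298–312, 2007.

[14] N. Robertson and P.D. Seymour, "Graph minors XIII" and "Graph minors XX," J. Combin. Theory Ser. B, vol.63, pp.65–110, 1995, and vol.92, pp.325–357, 2004.

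[15] T. Shinohara, "Polynomial time inference of extended regular pattern languages," LNCS 147, pp.115–127, 1982.

[16] T. Shoudai, S. Matsumoto, Y. Suzuki, and T. Uchida, "Distributional learning of graph languages generated by fixed-interface clause systems," arXiv:2604.26333, 2026.

[17] T. Shoudai, Y. Yoshimura, Y. Suzuki, T. Uchida, and T. Miyahara, "Polynomial time learnability of graph pattern languages defined by cographs," IEICE Trans. Inf. & Syst., vol.E101-D, no.3, 2018.

[18] R. Takami, Y. Suzuki, T. Uchida, and T. Shoudai, "Polynomial time inductive inference of TTSP graph languages from positive data," IEICE Trans. Inf. & Syst., vol.E92-D, no.2, pp.181–190, 2009.

[19] T. Uchida, T. Shoudai, and S. Miyano, "Parallel algorithms for refutation tree problem on formal graph systems," IEICE Trans. Inf. & Syst., vol.E78-D, no.2, pp.99–112, 1995.

[20] R.M. Verma and I.V. Ramakrishnan, "Tight complexity bounds for term matching problems," Inf. Comput., vol.101, pp.33–69, 1992.

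[21] T.R.S. Walsh, "Counting labelled three-connected and homeomorphically irreducible two-connected graphs," J. Combin. Theory Ser. B, vol.32, pp.1–11, 1982.

[22] K. Wright, "Identification of unions of languages drawn from an identifiable class," Proc. COLT 1989, pp.328–333, 1989.

[23] T. Yamada and T. Shoudai, "Efficient pattern matching on graph patterns of bounded treewidth," Electron. Notes Discrete Math., vol.37, pp.117–122, 2011.

[24] H. Yamasaki, Y. Sasaki, T. Shoudai, T. Uchida, and Y. Suzuki, "Learning block-preserving graph patterns and its application to data mining," Machine Learning, vol.76, pp.137–173, 2009.
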